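# ON THE EULER DISCRETIZATION OF STOCHASTIC CONTROL PROBLEMS WITH UNBOUNDED CONTROLS: GAUSSIAN IMPULSES AND CONSISTENCY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Euler discretization of stochastic control problems in which an unbounded control enters the drift and the diffusion affinely and is penalized quadratically. The coefficients are autonomous, bounded and Lipschitz, and the state costs are bounded and uniformly continuous. We prove that the discrete value functions converge to the value of a different problem, in which the controller may also buy Gaussian jumps. This limit can be strictly smaller than the original value. We give a necessary and sufficient condition for the two to agree for all horizons and final costs, and we make it explicit in two cases. With one Brownian motion, the price of volatility in any direction must be constant along the lines having that direction. With one control, whose diffusion matrix is $C^2$ and uniformly elliptic, that matrix must be a constant matrix divided by a function which is superharmonic for it. Bounding the controls by $R_h\to\infty$, where $h$ is the time step, restores convergence to the original value if $R_h\sqrt h\to0$. In general, no positive value of $R_h\sqrt h$ suffices for all final costs.

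## 1. INTRODUCTION

The numerical solution of a stochastic optimal control problem usually starts by replacing the state equation with its Euler scheme. For compact control sets this step is well understood. Convergence can be obtained from weak convergence methods [13] or from the theory of viscosity solutions [2]. Bonnans, Gianatti and Silva [3] gave a direct proof in the strong formulation, based on the Dynamic Programming Principle (DPP). They also showed that the discrete optimal controls form a minimizing sequence for the continuous problem.

In many models the control is not bounded, and is only restrained by a quadratic cost. The state estimates of [3] (Lems. 2.3 and 2.5) are written in terms of the $L^2$ norm of the control, which is exactly what such a cost bounds. Their constants, however, involve the Lipschitz constant of the diffusion coefficient over the whole control set. This constant is infinite when an unbounded control multiplies a nonconstant function of the state. We therefore ask what the discrete value functions converge to in that case.

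The answer comes from a scaling. A control $a/\sqrt h$, used during one step of length $h$, costs $|a|^2$ and displaces the state by a Gaussian vector of order one. The scheme computes this displacement with the coefficient frozen at the starting point. The continuous system can also move quickly, but it pays for volatility at the points that it actually visits. The discrete controller can exploit the difference, however small $h$ is.

For autonomous control-affine dynamics with bounded Lipschitz coefficients, and bounded uniformly continuous state costs, we prove that this is the only effect that survives. The discrete values converge to the value of a problem with Gaussian impulses (Thm. 4.1). The limit may be too small even if the data are smooth and the continuous problem has the unique optimal control $u=0$ (Ex. 4.2). Whether it is correct for all horizons and final costs depends only on the coefficient of the control in the diffusion (Thm. 4.4).

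We determine the coefficients with this property when there is one Brownian motion, with arbitrary degeneracy (Thm. 5.2), and when there is one control, with a uniformly elliptic $C^2$ diffusion matrix (Thm. 5.4). In the second case, nonconstant matrices occur precisely in dimension three and higher. We do not obtain rates of convergence, nor an explicit form of the criterion for all coefficients.

Unbounded controls were treated in [15] for linear-convex problems with uncontrolled diffusion. The approximations by piecewise constant policies of [8, 11] keep the exact dynamics, so they never underestimate the value. The divergence found in [7] is due to superlinear growth in the state. The excess of discrete expected utility found in [10] involves non-Gaussian increments and an unbounded utility. None of these features is present here. The closest ideas are the difference between straight jumps and jumps along a flow [5, 12], the instantaneous modification of a final cost known as face-lifting [6], and impulses with random outcomes [9]. We are not aware of an earlier identification of the limit, or of the criteria above.

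Section 2 introduces the three problems and two comparison lemmas, whose proofs are deferred to the Appendix. Section 3 collects the facts we need on dynamic programming. Section 4 contains the convergence theorem and the general criterion, and Section 5 the two classifications.

## 2. PRELIMINARIES

Our probability space carries an $m$-dimensional Brownian motion $W$ and standard Gaussian vectors $\xi,\xi_1,\xi_2,\dots$ in $\mathbb R^m$, all independent. Matrices have the Frobenius norm, and $BUC$ denotes the bounded uniformly continuous functions on $\mathbb R^n$. The data have the form
$$
f(y,u)=f_0(y)+F(y)u,\qquad \sigma(y,u)=\sigma_0(y)+S(y)u,\qquad \ell(y,u)=\ell_0(y)+|u|^2,
$$
where $y\in\mathbb R^n$, $u\in\mathbb R^r$, and $F(y):\mathbb R^r\to\mathbb R^n$ and $S(y):\mathbb R^r\to\mathbb R^{n\times m}$ are linear.

### 2.1. Continuous time problem

Fix $T>0$. A *control* is a process $u$, progressively measurable for the augmented filtration of $W$, with $\mathbb E\int_0^T|u_t|^2dt<\infty$. Its state solves
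$$
dy_t=f(y_t,u_t)\,dt+\sigma(y_t,u_t)\,dW_t,\qquad y_0=x. \tag{2.1}
$$
We set
$$
J(x,u):=\mathbb E\Big[\int_0^T\ell(y_t,u_t)\,dt+g(y_T)\Big],\qquad V(x):=\inf_uJ(x,u).
$$

### 2.2. Discrete time problem

Let $h=T/N$, $t_k=kh$, $\Delta W_{k+1}=W_{t_{k+1}}-W_{t_k}$ and $R_h\in(0,\infty]$. As in [3], a discrete control consists of square integrable variables $u_k$, $0\le k<N$, with $u_k$ measurable with respect to $\Delta W_1,\dots,\Delta W_k$. We require $|u_k|\le R_h$, so $R_h=\infty$ is the unconstrained case. The state is given by
$$
y_{k+1}=y_k+hf(y_k,u_k)+\sigma(y_k,u_k)\Delta W_{k+1},\qquad y_0=x, \tag{2.2}
$$
and $V^h(x)$ is the infimum of $\mathbb E[h\sum_k\ell(y_k,u_k)+g(y_N)]$.

### 2.3. Impulse problem

Given finitely many deterministic dates $0<s_1<\dots<s_p<T$, let $(\mathcal G_t)$ be the augmented filtration generated by $W_s$, $s\le t$, and the $\xi_i$ with $s_i\le t$. A *strategy* $\pi$ consists of such dates, a $(\mathcal G_t)$-progressive process $u$, and $\mathcal G_{s_i-}$-measurable *amplitudes* $a_i\in\mathbb R^r$. Its energy
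$$
\mathcal E(\pi):=\int_0^T|u_t|^2dt+\sum_i|a_i|^2
$$
is required to be integrable. For an adapted càdlàg process $z$, put
$$
I^\pi_t(z):=\int_0^tf(z_s,u_s)\,ds+\int_0^t\sigma(z_s,u_s)\,dW_s+\sum_{s_i\le t}\big(S(z_{s_i-})a_i\big)\xi_i .
$$
The state is the solution of $y=x+I^\pi(y)$, and
$$
J(x,\pi):=\mathbb E\Big[\mathcal E(\pi)+\int_0^T\ell_0(y_t)\,dt+g(y_T)\Big].
$$
For $\rho\in(0,\infty]$, let $V^\rho(x)$ be the infimum of $J(x,\pi)$ over all strategies with $|a_i|\le\rho$ for every $i$. Amplitudes may vanish, so the controller decides adaptively which dates to use. Controls are the strategies without dates, whence $V^\rho\le V$.

### 2.4. Assumptions

The following are in force throughout.

**(H1)** The maps $f_0$, $F$, $\sigma_0$ and $S$ are bounded and Lipschitz.

**(H2)** The functions $\ell_0$ and $g$ belong to $BUC$.

Equation (2.1) has Lipschitz coefficients and is driven by the semimartingale $(t,\int u\,dt,W,\int u\otimes dW)$. Hence it has a unique solution ([14], Chap. V). Solving between consecutive dates gives the state of a strategy.

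Set $M:=\|g\|_\infty+T\|\ell_0\|_\infty$. All value functions are bounded by $M$, and $J(x,\pi)\ge\mathbb E\,\mathcal E(\pi)-M$. Thus a strategy which is optimal up to $1$ has expected energy at most $2M+1$.

### 2.5. Estimates on the states

The first lemma is a version of the classical stability of stochastic equations which is uniform under an energy bound.

**Lemma 2.1.** *Let $\pi^j$ be strategies with $\sup_j\mathbb E\,\mathcal E(\pi^j)<\infty$, and let $y^j$ be their states from points $x_j$. Let $z^j$ be càdlàg processes, adapted to the corresponding filtrations, whose residuals*
$$
\Gamma^j:=z^j-x_j-I^{\pi^j}(z^j)
$$
*satisfy $\sup_t|\Gamma^j_t|\to0$ in probability. Then $\sup_t|z^j_t-y^j_t|\to0$ in probability.*

**Corollary 2.2.** (a) *If the $\pi^j$ have the same dates as $\pi$ and $\mathbb E\,\mathcal E(\pi^j-\pi)\to0$, then $J(x,\pi^j)\to J(x,\pi)$.*

(b) *For each $K$, the functions $J(\cdot,\pi)$ with $\mathbb E\,\mathcal E(\pi)\le K$ have a common modulus of continuity. In particular $V,V^\rho\in BUC$.*

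*Proof.* In (a), the state of $\pi^j$ solves the equation of $\pi$ with a residual satisfying $\mathbb E\sup_t|\Gamma^j_t|^2\le C\,\mathbb E\,\mathcal E(\pi^j-\pi)$, because $F$ and $S$ are bounded. In (b), a change of initial point is a constant residual. Lemma 2.1 and (H2) give both assertions. $\square$

We call a strategy *$h$-simple* if each cell $(t_k,t_{k+1}]$ contains at most one date and the following hold.

- On the cell, $u$ equals a $\mathcal G_{t_k}$-measurable variable $v_k$.
- The amplitude $b_k$ at the date of the cell is $\mathcal G_{t_k}$-measurable. We put $b_k=0$ if there is no date.
- We have $v_k=0$ on $A_k:=\{b_k\ne0\}$.

Let $\nu:=\sum_k\mathbf 1_{A_k}$, and let $\xi_{(k)}$ be the Gaussian vector attached to the date of the cell. Define
$$
u_k:=v_k+h^{-1/2}b_k,\qquad \zeta_{k+1}:=\mathbf 1_{A_k^c}\Delta W_{k+1}+\mathbf 1_{A_k}\sqrt h\,\xi_{(k)}. \tag{2.3}
$$
Then $\zeta_{k+1}$ is $\mathcal G_{t_{k+1}}$-measurable, independent of $\mathcal G_{t_k}$, and has law $N(0,hI)$. Moreover $h\sum_k|u_k|^2=\mathcal E(\pi)$. We denote by $J^h(x,\pi)$ the discrete cost of $(u_k)$ when (2.2) is driven by $\zeta$.

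**Lemma 2.3.** *Let $x_h\to x$ as $h\to0$. Let $\pi^h$ be $h$-simple strategies such that $\mathbb E\,\mathcal E(\pi^h)\le K$, $h\,\mathbb E\nu\to0$ and $\sqrt h\,|v_k|\le\delta_h$ for all $k$, with deterministic $\delta_h\to0$. Then*
$$
J^h(x_h,\pi^h)-J(x,\pi^h)\to0.
$$

## 3. DYNAMIC PROGRAMMING

The next statement is the counterpart of ([3], Thm. 3.4, Rem. 3.5 and Prop. 3.6).

**Lemma 3.1.** *Let (2.2) be driven by variables $\zeta_k$ adapted to a filtration $(\mathcal H_k)$, where $\zeta_{k+1}$ has law $N(0,hI)$ and is independent of $\mathcal H_k$. Then every adapted control with $|u_k|\le R_h$ costs at least $V^h(x)$. There are Borel maps $\bar u_k$, not depending on $\zeta$ or $x$, such that $u_k=\bar u_k(y_k)$ attains this bound. This control satisfies $h\sum_k\mathbb E|u_k|^2\le2M$.*

*Proof.* Put $w_N=g$ and
$$
w_k(y)=\inf_{|u|\le R_h}\Big\{h\ell(y,u)+\mathbb E\,w_{k+1}\big(y+hf(y,u)+\sqrt h\,\sigma(y,u)\xi\big)\Big\}.
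$$
Comparison with $u=0$ shows, by induction, that $|w_k|\le\|g\|_\infty+(T-t_k)\|\ell_0\|_\infty$ and that the infimum may be restricted to $h|u|^2\le2M$. Thus a continuous function is minimized over a compact set. It follows that $w_k$ is continuous and that a Borel minimizer $\bar u_k$ exists.

Conditioning successively on $\mathcal H_{N-1},\dots,\mathcal H_0$ shows that every control costs at least $w_0(x)$, with equality for the feedback. The case $\zeta=\Delta W$ gives $w_0=V^h$. The energy bound follows from $V^h\le M$. $\square$

To display the horizon and the final cost, write $\mathcal V_Tg$ for $V$. Replace $y_t$, $W_t$, $u_t$ by $y_{Tt}$, $T^{-1/2}W_{Tt}$, $T^{1/2}u_{Tt}$. This shows that $\mathcal V_Tg$ is the value of the problem on $[0,1]$ with data
$$
\big(Tf_0,\ \sqrt T\,F,\ \sqrt T\,\sigma_0,\ S,\ T\ell_0\big). \tag{3.1}
$$
We use (3.1) to define $\mathcal V_0$ as well:
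$$
\mathcal V_0g(x):=\inf_u\mathbb E\Big[\int_0^1|u_t|^2dt+g(z_1)\Big],\qquad dz_t=\big(S(z_t)u_t\big)dW_t,\quad z_0=x. \tag{3.2}
$$
In general $\mathcal V_0g\neq g$. By Itô's formula, however, $\mathcal V_0\varphi=\varphi$ if $\varphi\in C_b^2$ and
$$
|u|^2+\tfrac12\operatorname{tr}\big((S(y)u)^\top D^2\varphi(y)\,S(y)u\big)\ge0\qquad\text{for all }y,u. \tag{3.3}
$$

**Lemma 3.2.** *Let $g\in BUC$.*

(a) *For each $x$, the map $T\mapsto\mathcal V_Tg(x)$ is continuous on $[0,\infty)$.*

(b) *For $T>0$ and $T'\ge0$, we have $\mathcal V_{T'+T}\,g\le\mathcal V_{T'}\mathcal V_Tg$.*

*Proof.* (a) Let $T_j\to T$, and let $u^j$ be controls on $[0,1]$ with bounded expected energies. The state of $u^j$ for the data (3.1) with parameter $T_j$ solves the equation with parameter $T$, up to a residual whose supremum tends to zero in $L^2$. By Lemma 2.1 the two costs differ by $o(1)$. The costs therefore converge uniformly on sets of bounded expected energy, and so do their infima.

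(b) Let $T'>0$ and $\varepsilon\in(0,1)$. By Corollary 2.2(b), there is a countable Borel partition of $\mathbb R^n$ on each piece of which a single control is $\varepsilon$-optimal for $\mathcal V_Tg$. These controls have uniformly bounded expected energies. As in [4], continue any control on $[0,T']$ with the one attached to the piece containing $y_{T'}$, driven by $W_{T'+\cdot}-W_{T'}$. The resulting cost is at most
$$
\mathbb E\Big[\int_0^{T'}\ell(y_t,u_t)\,dt+\mathcal V_Tg(y_{T'})\Big]+\varepsilon .
$$
This proves (b) for $T'>0$. The case $T'=0$ follows from (a), applied to $g$ and to $\mathcal V_Tg\in BUC$. $\square$

## 4. CONVERGENCE

**Theorem 4.1.** *Assume* (H1) *and* (H2).

(i) *If $R_h=\rho/\sqrt h$ with $\rho\in(0,\infty]$, then $V^h\to V^\rho$ locally uniformly as $h\to0$. In particular, the unconstrained scheme converges to $V^\infty$.*

(ii) *If $R_h\to\infty$ and $R_h\sqrt h\to0$, then $V^h\to V$ locally uniformly.*

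*Proof.* The limits are continuous, so it suffices to prove convergence along every sequence $x_h\to x$.

*Lower bound.* In case (i), place a date at the midpoint of each cell. Starting from $y_0=x_h$, put $u_k=\bar u_k(y_k)$ and
$$
(v_k,b_k)=\begin{cases}(u_k,0)&\text{if }|u_k|\le h^{-1/4},\\ (0,\sqrt h\,u_k)&\text{otherwise.}\end{cases}
$$
Compute $y_{k+1}$ from (2.2) with the increment $\zeta_{k+1}$ of (2.3). This recursion defines an $h$-simple strategy $\pi^h$ with amplitudes at most $\rho$. By Lemma 3.1,
$$
J^h(x_h,\pi^h)=V^h(x_h),\qquad \mathbb E\,\mathcal E(\pi^h)\le2M.
$$
Each nonzero amplitude satisfies $|b_k|^2>\sqrt h$, so $h\,\mathbb E\nu\le2M\sqrt h$. Lemma 2.3, with $\delta_h=h^{1/4}$, gives
$$
V^h(x_h)=J(x,\pi^h)+o(1)\ge V^\rho(x)+o(1).
$$
In case (ii), use no dates and take $v_k=u_k$ and $\delta_h=R_h\sqrt h$. The same argument gives $V^h(x_h)\ge V(x)+o(1)$.

*Upper bound.* Fix a strategy $\pi$, with amplitudes at most $\rho$ in case (i) and without dates in case (ii). By Corollary 2.2(a), it suffices to consider the case where $u$ is bounded. For small $h$, each cell contains at most one date.

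On the cell containing $s_i$, put $v_k=0$ and $b_k=\mathbb E[a_i\mid\mathcal G_{t_k}]$. On the other cells put $v_k=h^{-1}\int_{t_{k-1}}^{t_k}u_t\,dt$, with $v_0=0$. This defines an $h$-simple strategy $\pi^h$ with the same dates as $\pi$. Its discrete control satisfies $|u_k|\le R_h$ for small $h$.

The delayed averages converge to $u$ in $L^2$. Also $\mathbb E[a_i\mid\mathcal G_t]\to a_i$ in $L^2$ as $t\uparrow s_i$. Hence $\mathbb E\,\mathcal E(\pi^h-\pi)\to0$. Since $\nu\le p$, Lemmas 3.1 and 2.3 and Corollary 2.2(a) yield
$$
V^h(x_h)\le J^h(x_h,\pi^h)=J(x,\pi^h)+o(1)\to J(x,\pi).
$$
Taking the infimum over $\pi$ completes the proof. $\square$

**Example 4.2.** Let $n=m=r=1$, $f=\sigma_0=\ell_0=0$, and
$$
S(y)=(2-\cos2y)^{-1/2},\qquad g(y)=\tfrac{15}4\cos y-\tfrac12\cos2y .
$$
Then $1+\frac12S^2g''=S^2\,(2-\frac{15}8\cos y)\ge\frac1{24}$, so Itô's formula gives
$$
J(x,u)\ge g(x)+\tfrac1{24}\,\mathbb E\int_0^T|u_t|^2dt. \tag{4.1}
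$$
Thus $V=g$, the only optimal control is $u=0$, and $V(0)=3.25$. In the unconstrained scheme, take $u_0=h^{-1/2}$ and $u_k=0$ for $k\ge1$. From $x=0$ this gives a standard Gaussian $y_N$. Therefore, for every $h$,
$$
V^h(0)\le1+\tfrac{15}4e^{-1/2}-\tfrac12e^{-2}<3.21 .
$$

The discrete optimal controls are not minimizing either. Since $g''\ge-\frac{23}4$ and $S\le1$, a discrete control of expected energy $e$ costs at least $3.25-\frac{15}8e$. The optimal ones thus have $e>0.02$, and (4.1) applies to their piecewise constant extensions. On every compact control set these data satisfy the assumptions of [3].

**Remark 4.3.** The effect disappears if $|u|^2$ is replaced in the cost by $|u|^\kappa$ with $\kappa>2$. Unconstrained optimal discrete controls then satisfy $h\sum_k\mathbb E|u_k|^\kappa\le2M$. For $1/\kappa<\beta<1/2$, the probability that some $|u_k|$ exceeds $h^{-\beta}$ is at most $2Mh^{\beta\kappa-1}$. Replacing these values by zero raises the cost by at most $2M$ times this probability. Hence the bound $R_h=h^{-\beta}$ changes $V^h$ by $o(1)$. The proof of (ii) then applies, with convergence of the controls in $L^\kappa$.

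We say that $(f,\sigma,\ell)$ is *$\rho$-consistent* if $V^\rho=V$ for every $T>0$ and every $g\in BUC$. The next theorem shows that this property depends on $S$ alone.

**Theorem 4.4.** *Assume* (H1) *and $\ell_0\in BUC$, and let $\rho\in(0,\infty]$. Then $\rho$-consistency is equivalent to*
$$
\mathcal V_0\varphi(x)\le|a|^2+\mathbb E\,\varphi\big(x+(S(x)a)\xi\big)\quad\text{for all }\varphi\in BUC,\ x\in\mathbb R^n,\ |a|\le\rho. \tag{4.2}
$$
*If (4.2) fails at $(\varphi,x,a)$, then $V^\rho(x)<V(x)$ for $g=\varphi$ and all sufficiently small $T$.*

*Proof.* Suppose that (4.2) fails, and let $g=\varphi$. Take $u=0$ and one impulse of amplitude $a$ at $T/2$. As $T\to0$, the cost of this strategy tends to the right-hand side of (4.2). By Lemma 3.2(a), $V(x)$ tends to the left-hand side. This proves the last assertion, and the necessity of (4.2).

Now suppose that (4.2) holds, and fix a strategy with amplitudes at most $\rho$. Set $s_0=0$, $s_{p+1}=T$, $\varphi_i=\mathcal V_{T-s_i}g$ for $i\le p$, and $\varphi_{p+1}=g$. Lemma 3.2(b) gives $\varphi_i\le\mathcal V_0\varphi_i$ for $i\le p$. By (4.2), for $1\le i\le p$,
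$$
\mathbb E\big[|a_i|^2+\varphi_i(y_{s_i})\,\big|\,\mathcal G_{s_i-}\big]\ge\varphi_i(y_{s_i-}).
$$
The variables generating $\mathcal G_{s_i}$ are independent of the later increments of $W$. Once they are frozen, the restriction of $u$ to $(s_i,s_{i+1})$ is a control for these increments. So, for $0\le i\le p$,
$$
\mathbb E\Big[\int_{s_i}^{s_{i+1}}\ell(y_t,u_t)\,dt+\varphi_{i+1}(y_{s_{i+1}-})\,\Big|\,\mathcal G_{s_i}\Big]\ge\mathcal V_{s_{i+1}-s_i}\varphi_{i+1}(y_{s_i})\ge\varphi_i(y_{s_i}).
$$
The last step is Lemma 3.2(b) if $i<p$, and an identity if $i=p$. Taking expectations and summing gives $J(x,\pi)\ge\varphi_0(x)=V(x)$. $\square$

## 5. CHARACTERIZATION OF THE CONSISTENT COEFFICIENTS

We test (4.2) with small impulses. Fix a convex $C^2$ function $\chi$ such that $\chi(s)=\max\{s,0\}$ for $|s|\ge1$. Note that $0\le\chi'\le1$.

**Lemma 5.1.** *Let $\alpha$ map $\mathbb R^d$ to the positive semidefinite matrices, and let $\gamma:\mathbb R^d\to(0,\infty]$. Let $P$ be a polynomial of degree at most four with a strict local maximum $P(0)=0$, such that $\frac12\operatorname{tr}(\alpha D^2P)\ge-\gamma$ near $0$. Then there is $\psi\in C_c^2(\mathbb R^d)$ with $\frac12\operatorname{tr}(\alpha D^2\psi)\ge-\gamma$ everywhere and such that, for a standard Gaussian $Z$ in $\mathbb R^d$,*
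$$
\mathbb E\,\psi(bZ)-\psi(0)=\tfrac{b^2}2\Delta P(0)+\tfrac{b^4}8\Delta^2P(0)+o(b^4)\qquad\text{as }b\to0. \tag{5.1}
$$

*Proof.* Choose a small closed ball centered at $0$ on which the inequality for $P$ holds, and $\beta>0$ with $P<-3\beta$ on its boundary. Let $\psi=\beta\chi(2+P/\beta)$ in the ball and $\psi=0$ outside. In the ball $D^2\psi\ge\chi'D^2P$, which gives the inequality for $\psi$. Near $0$ we have $\psi=2\beta+P$. So the left-hand side of (5.1) equals $\mathbb E\,P(bZ)$ up to an exponentially small error. $\square$

### 5.1. One Brownian motion

We treat the slightly more general case in which every component of $W$ has its own control, acting through the same matrix:
$$
u\in\mathbb R^{q\times m},\qquad S(y)u=B(y)u,\qquad B(y)\in\mathbb R^{n\times q}. \tag{5.2}
$$
When $m=1$, every $S$ has this form. The price of volatility in the direction $v\in\mathbb R^n$ is
$$
G(y,v):=\inf\{|c|^2:\ c\in\mathbb R^q,\ B(y)c=v\}\in[0,\infty].
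$$
When finite, it is attained at $c=B(y)^+v$, where $B^+$ is the Moore–Penrose inverse.

**Theorem 5.2.** *Assume* (H1), *$\ell_0\in BUC$ and (5.2), and let $\rho\in(0,\infty]$. Then $\rho$-consistency holds if and only if*
$$
G(y+\lambda v,v)=G(y,v)\qquad\text{for all }y,v\in\mathbb R^n,\ \lambda\in\mathbb R. \tag{5.3}
$$

*Proof. Sufficiency.* Given $x$ and $a$, we reproduce the impulse with a control in (3.2). Put $\xi'=\sqrt2\,W_{1/2}$ and $v=B(x)a\xi'$, so that $G(x,v)\le|a\xi'|^2$. Let $\lambda_t=\int_{1/2}^t\theta_s\,dW^1_s$ be the martingale with final value $\operatorname{sgn}(W^1_1-W^1_{1/2})$. Then $\theta$ is independent of $\xi'$ and $\mathbb E\int_{1/2}^1\theta_t^2dt=1$.

Use the zero control until time $1/2$. Afterwards, let the first column of $u_t$ be $\theta_tB(x+\lambda_tv)^+v$ and let the other columns vanish. By (5.3), the state is $x+\lambda_tv$ and the expected energy is $\mathbb E\,G(x,v)\le|a|^2$. The final state has the law of $x+B(x)a\xi$. This proves (4.2).

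*Necessity.* Suppose that $\gamma(\lambda):=G(y+\lambda v,v)$ is not constant. By homogeneity we may take $|v|=1$. The function $\gamma$ is lower semicontinuous and bounded below by $c_0:=(\sup|B|^2)^{-1}>0$.

*Step 1: a test function on the line.* Changing $v$ into $-v$ if needed, we find $\lambda_1<\lambda_2$ and $\beta$ with $\gamma(\lambda_2)<\beta<\gamma(\lambda_1)$. For large $\lambda_3$, the function
$$
\lambda\mapsto\gamma(\lambda)-\beta\Big(\frac{\lambda_3-\lambda}{\lambda_3-\lambda_1}\Big)^2
$$
is positive at $\lambda_1$ and $\lambda_3$ and negative at $\lambda_2$. Its minimum over $[\lambda_1,\lambda_3]$ is therefore finite and attained at an interior point. Moving $y$ along the line, we take this point to be $0$. Then, near $0$,
$$
\gamma(\lambda)\ge\gamma_0+\gamma_1\lambda+\gamma_2\lambda^2,\qquad\gamma_0=\gamma(0)<\infty,\quad\gamma_2>0.
$$
Apply Lemma 5.1 with $d=1$, $\alpha=1$ and $P=-\gamma_0\lambda^2-\gamma_1\lambda^3/3-\gamma_2\lambda^4/6$. The right-hand side of (5.1) is $-\gamma_0b^2-\gamma_2b^4/2+o(b^4)$. So we can fix $b>0$ with $\gamma_0b^2\le\rho^2$ and
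$$
\gamma_0b^2+\mathbb E\,\psi(bZ)<\psi(0). \tag{5.4}
$$
Multiplying $\psi$ by a constant slightly smaller than one preserves (5.4). It also makes the inequality $-\frac12\psi''<\gamma$ strict everywhere.

*Step 2: extension to a tube.* Write points as $y+\lambda v+w$ with $w\perp v$, and let $\Pi$ be the projection onto $v^\perp$. We claim that there is an integer $j$ such that, whenever $|w|\le1/j$,
$$
|c|^2+\tfrac12\psi''(\lambda)(v\cdot Bc)^2+j\,|\Pi Bc|^2\ge0\qquad\text{for all }\lambda\in\mathbb R,\ c\in\mathbb R^q. \tag{5.5}
$$
Here $B$ is evaluated at $y+\lambda v+w$. Otherwise, there are counterexamples with $|c|=1$, $\lambda\in\operatorname{supp}\psi$ and $j\to\infty$. A limit point has $w=0$ and $Bc=\kappa v$ for some $\kappa$ with $1+\frac12\psi''(\lambda)\kappa^2\le0$. Then $\gamma(\lambda)\le\kappa^{-2}\le-\frac12\psi''(\lambda)$, a contradiction.

Put $\delta=1/j$ and $M_0=\|\psi\|_\infty+2$, and choose $K\ge j$ with $K\delta^2\ge2M_0$. Summing (5.5) over the columns of $u$ shows that $\varphi_1:=\psi(\lambda)+K|w|^2$ satisfies (3.3) in the tube $|w|\le\delta$.

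*Step 3: extension to $\mathbb R^n$.* Choose a nondecreasing, eventually constant $C^2$ function $k$ on $[0,\infty)$ with $k''\ge-2c_0$ and $k(s)=2Ks^2-M_0$ for $s\le\delta$. Then $\varphi_2:=k(|w|)$ has $D^2\varphi_2\ge-2c_0I$, so it satisfies (3.3) everywhere.

The difference $\varphi_1-\varphi_2$ is at least $2$ where $w=0$, and at most $-2$ where $|w|=\delta$. Define $\varphi=\varphi_2+\chi(\varphi_1-\varphi_2)$ in the tube and $\varphi=\varphi_2$ outside. Then $\varphi\in C_b^2$, $\varphi(y+\lambda v)=\psi(\lambda)$, and in the tube
$$
D^2\varphi\ge\chi'D^2\varphi_1+(1-\chi')D^2\varphi_2 .
$$
Thus $\varphi$ satisfies (3.3), and $\mathcal V_0\varphi=\varphi$. Let $a$ have first column $bB(y)^+v$ and all other columns zero. By (5.4), condition (4.2) fails at $(\varphi,y,a)$. $\square$

**Corollary 5.3.** *In Theorem 5.2, suppose that $n=1$ or that $BB^\top$ is uniformly positive definite. Then $\rho$-consistency holds if and only if $BB^\top$ is constant.*

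*Proof.* For $n=1$ and $v\ne0$ we have $G(y,v)=v^2/|B(y)|^2$, and the claim is immediate. In the other case, $G(y,v)=v^\top(BB^\top)^{-1}v$ is bounded in $y$. Under (5.3), the Fourier transform of $G(\cdot,v)$ is supported in $v^\perp$. For each $\omega\ne0$, the matrices $vv^\top$ with $v\cdot\omega\ne0$ span the symmetric matrices. So the Fourier transform of each entry of $(BB^\top)^{-1}$ vanishes near $\omega$. These entries are bounded polynomials, hence constants. The converse is clear. $\square$

When $B$ has rank $n$, condition (5.3) says that $(BB^\top)^{-1}$ is a Killing tensor of Euclidean space [17]. Without uniform ellipticity there are nonconstant examples. For $n=q=2$ and $y^\perp=(-y_2,y_1)$, the matrix $B=(I+y^\perp\otimes y^\perp)^{-1/2}$ is bounded and Lipschitz. It gives $G(y,v)=|v|^2+(y^\perp\cdot v)^2$, which satisfies (5.3).

### 5.2. One control

Now let $r=1$, so that $S(y)$ is an $n\times m$ matrix, and set $\alpha:=SS^\top$.

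**Theorem 5.4.** *Assume* (H1), *$\ell_0\in BUC$ and $r=1$. Suppose that $\alpha$ is $C^2$ and uniformly positive definite, and let $\rho\in(0,\infty]$. Then $\rho$-consistency holds if and only if*
$$
\alpha(y)=\frac{A}{\gamma(y)},\qquad\operatorname{tr}(AD^2\gamma)\le0, \tag{5.6}
$$
*for a constant positive definite matrix $A$ and a positive function $\gamma$.*

*Proof. Sufficiency.* The function $\gamma=\operatorname{tr}A/\operatorname{tr}\alpha$ is $C^2$, Lipschitz, bounded, and bounded away from zero. In (3.2), use the feedback $u_t=a\sqrt{\gamma(z_t)/\gamma(x)}$. The resulting equation has Lipschitz coefficients. By Lévy's theorem, its solution is a Brownian motion with covariance $a^2\alpha(x)$, so $z_1$ has the law of $x+aS(x)\xi$. Moreover $\gamma(z_t)$ is a supermartingale, so the expected energy is at most $a^2$. This proves (4.2).

*Necessity. Step 1: a condition at each point.* Conditions (4.2) and (5.6) are invariant under affine changes of coordinates. Given a point, we may therefore assume that it is $0$ and that $\alpha(0)=I$. Write $\alpha=I+\alpha_1+\alpha_2+o(|y|^2)$, where $\alpha_i$ is a homogeneous polynomial of degree $i$.

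We use two classical facts on homogeneous polynomials ([16], Chap. IV, Sect. 2). The Laplacian maps those of degree $i+2$ onto those of degree $i$. A cubic $Q$ with $Q(\partial)H=0$ for every harmonic cubic $H$ is divisible by $|y|^2$.

Let $\varepsilon>0$ and $P_2=-|y|^2/n$. Choose any homogeneous $P_3$ and $P_4$, of degrees three and four, with
$$
\Delta P_3=-\operatorname{tr}(\alpha_1D^2P_2),\qquad\Delta P_4=\varepsilon|y|^2-\operatorname{tr}(\alpha_1D^2P_3+\alpha_2D^2P_2).
$$
Then $P=P_2+P_3+P_4$ has a strict local maximum at $0$, and
$$
\operatorname{tr}(\alpha D^2P)=-2+\varepsilon|y|^2+o(|y|^2). \tag{5.7}
$$
Lemma 5.1, with the constant $1$ in place of $\gamma$, gives a function $\psi$ satisfying (3.3). Insert $\psi$ in (4.2), with $x=0$ and $a=b\to0$. Since $\Delta P(0)=-2$, formula (5.1) yields
$$
\Delta^2P(0)\ge0. \tag{5.8}
$$
We may add to $P_3$ any real multiple $\kappa H$ of a harmonic cubic, adjusting $P_4$ accordingly. This changes $\Delta^2P(0)$ by
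$$
-2\kappa\sum_{i,j,k}\partial_k\alpha_{ij}(0)\,\partial_{ijk}H.
$$
By (5.8) the sum must vanish. Hence the cubic $v\mapsto v^\top\alpha_1(v)v$ is divisible by $|v|^2$. Setting $E=\alpha^{-1}$ and returning to the original coordinates, we conclude that at every point $y$,
$$
v\mapsto\sum_{i,j,k}\partial_kE_{ij}(y)\,v_iv_jv_k\quad\text{is divisible by}\quad v^\top E(y)v. \tag{5.9}
$$

*Step 2: $\alpha$ is a multiple of a constant matrix.* This is trivial for $n=1$. Otherwise, restrict the quadratic form $E$ to an affine plane with orthonormal coordinates $(y_1,y_2)$. Let $\mu(y_1,y_2)$ be the root with positive imaginary part of
$$
E_{11}+2E_{12}\mu+E_{22}\mu^2=0. \tag{5.10}
$$
The function $\mu$ is $C^2$. By uniform ellipticity, its values lie in a compact subset of the upper half-plane.

Apply $\partial_1+\mu\partial_2$ to (5.10). The terms containing derivatives of $E$ cancel, by (5.9) at the complex vector $v=(1,\mu)$. Since $E_{12}+E_{22}\mu\ne0$, we obtain
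$$
\partial_1\mu+\mu\,\partial_2\mu=0.
$$
With $z=y_1+iy_2$, this gives
$$
|\partial_{\bar z}\mu|=\Big|\frac{\mu-i}{\mu+i}\Big|\,|\partial_z\mu|\le\kappa_0|\partial_z\mu|
$$
for a constant $\kappa_0<1$. Thus $\mu$ is a bounded quasiregular map of the whole plane. Such a map is constant, by the Stoilow factorization and Liouville's theorem ([1], Chap. 5).

So on each affine plane the restricted forms are proportional to one another. Take $y\ne y'$ and $e=y'-y$. For any $v$, consider a plane through $y$ and $y'$ that contains the direction $v$. We get
$$
\frac{v^\top E(y')v}{e^\top E(y')e}=\frac{v^\top E(y)v}{e^\top E(y)e}.
$$
Hence $E(y')$ is proportional to $E(y)$, and $\alpha=A/\gamma$ with $A$ constant.

*Step 3: superharmonicity.* Normalize at an arbitrary point as in Step 1, so that $\alpha=I/\gamma$ and $\gamma(0)=1$. Then (5.7) reads
$$
\Delta P=-2\gamma+\varepsilon|y|^2+o(|y|^2).
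$$
By (5.8), $\Delta\gamma(0)\le n\varepsilon$. Letting $\varepsilon\to0$ proves (5.6). $\square$

**Remark 5.5.** Bounded superharmonic functions are constant if $n\le2$, so in these dimensions (5.6) forces $\alpha$ to be constant. For $m=n\ge3$, the coefficient $S=\gamma^{-1/2}I$ with $\gamma=1+(1+|y|^2)^{-1/2}$ is nonconstant and consistent.

**Remark 5.6.** Conditions (5.3) and (5.6) do not involve $\rho$. In the setting of either theorem, suppose that its condition fails. Then for every $\rho>0$ there is a final cost for which, on all small horizons, the scheme with $|u_k|\le\rho/\sqrt h$ has the wrong limit. In this sense the condition $R_h\sqrt h\to0$ in Theorem 4.1(ii) is sharp.

## APPENDIX

Below, $C$ depends only on $T$ and the constants in (H1).

*Proof of Lemma 2.1.* We omit the index $j$. Fix $\eta>0$ and put
$$
e=I^\pi(z)-I^\pi(y)=z-y-\Gamma,\qquad Q=|e|^2+\eta^2,
$$
$$
\Lambda_t=\int_0^t(1+|u_s|^2)\,ds+\sum_{s_i\le t}|a_i|^2,\qquad\tau=\inf\{t:|\Gamma_t|>\eta\}.
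$$
For $0<t\le\tau$ we have $|z_{t-}-y_{t-}|^2\le2Q_{t-}$. By Itô's formula and (H1), between the dates and before $\tau$ the drift of $Q$ is at most $C(1+|u_t|^2)Q_t$. The event $\{\tau\ge s_i\}$ belongs to $\mathcal G_{s_i-}$, and on it
$$
\mathbb E[Q_{s_i}\mid\mathcal G_{s_i-}]\le(1+C|a_i|^2)\,Q_{s_i-}\le\exp(C|a_i|^2)\,Q_{s_i-}.
$$
Hence $\exp(-C\Lambda)Q$, stopped at $\tau$, is a nonnegative supermartingale starting from $\eta^2$. Its supremum exceeds $\eta$ with probability at most $\eta$. For every $\lambda>0$ it follows that
$$
\mathbb P\Big(\sup_t|z_t-y_t|>\eta+\sqrt{\eta\exp(C\lambda)}\Big)\le\eta+\frac{T+\mathbb E\,\mathcal E(\pi)}\lambda+\mathbb P\Big(\sup_t|\Gamma_t|>\eta\Big).
$$
Choose $\lambda$ large, then $\eta$ small, and finally $j$ large. $\square$

*Proof of Lemma 2.3.* Let $(y_k)$ be the discrete state from $x_h$, driven by (2.3). We interpolate it on the $k$th cell as follows. On $A_k^c$, put
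$$
z_t=y_k+(t-t_k)f(y_k,v_k)+\sigma(y_k,v_k)(W_t-W_{t_k}).
$$
On $A_k$, put $z_t=y_k$ before the date of the cell, and $z_t=y_{k+1}$ from that date on. The process $z$ is adapted and càdlàg, and $z_{t_k}=y_k$. On $A_k^c$, for $t$ in the cell,
$$
\mathbb E\big[|z_t-y_k|^2\,\big|\,\mathcal G_{t_k}\big]\le C(h+\delta_h^2). \tag{A.1}
$$

The residual $z-x-I^{\pi^h}(z)$ equals $x_h-x+\Gamma^1+\Gamma^2+\Gamma^3$, with the following three terms.

The term $\Gamma^1$ collects the integrals
$$
\int\big(f(y_k,v_k)-f(z_s,v_k)\big)\,ds+\int\big(\sigma(y_k,v_k)-\sigma(z_s,v_k)\big)\,dW_s
$$
over the cells with $b_k=0$. By (A.1), (H1), and the Cauchy–Schwarz and Doob inequalities,
$$
\mathbb E\sup_t|\Gamma^1_t|^2\le C(h+\delta_h^2)(T+K).
$$

The term $\Gamma^2$ collects $-\int(f_0(z_s)\,ds+\sigma_0(z_s)\,dW_s)$ over the other cells. Their total length is $h\nu$, so
$$
\mathbb E\sup_t|\Gamma^2_t|^2\le Ch\,\mathbb E\nu.
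$$

At the date of such a cell the left limit of $z$ is $y_k$. So the part $(S(y_k)b_k)\xi_{(k)}$ of the jump of $z$ cancels with the jump of $I^{\pi^h}(z)$. The term $\Gamma^3$ is the sum of the remaining parts,
$$
\mathbf 1_{A_k}\big(hf_0(y_k)+\sqrt h\,F(y_k)b_k+\sqrt h\,\sigma_0(y_k)\xi_{(k)}\big).
$$
Use $\sqrt h\sum_k|b_k|\le(h\nu\,\mathcal E(\pi^h))^{1/2}$ for the second part and Doob's inequality for the third. This gives
$$
\mathbb E\sup_t|\Gamma^3_t|\le Ch\,\mathbb E\nu+C(1+\sqrt K)(h\,\mathbb E\nu)^{1/2}.
$$

All these bounds tend to zero. By Lemma 2.1, the uniform distance between $z$ and the state of $\pi^h$ from $x$ tends to zero in probability. By (A.1), (H2) and $h\,\mathbb E\nu\to0$,
$$
\mathbb E\Big|\int_0^T\ell_0(z_t)\,dt-h\sum_k\ell_0(y_k)\Big|\to0 .
$$
Finally, $z_T=y_N$ and the energies in the two costs coincide. The conclusion follows from (H2). $\square$

## REFERENCES

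[1] K. Astala, T. Iwaniec and G. Martin, Elliptic Partial Differential Equations and Quasiconformal Mappings in the Plane. Princeton University Press, Princeton (2009).

[2] G. Barles and P.E. Souganidis, Convergence of approximation schemes for fully nonlinear second order equations. *Asymptotic Anal.* **4** (1991) 271–283.

[3] J.F. Bonnans, J. Gianatti and F.J. Silva, On the time discretization of stochastic optimal control problems: the dynamic programming approach. *ESAIM: COCV* **25** (2019) 63.

[4] B. Bouchard and N. Touzi, Weak dynamic programming principle for viscosity solutions. *SIAM J. Control Optim.* **49** (2011) 948–962.

[5] A. Bressan and F. Rampazzo, On differential systems with vector-valued impulsive controls. *Boll. Un. Mat. Ital. B (7)* **2** (1988) 641–656.

[6] M. Broadie, J. Cvitanić and H.M. Soner, Optimal replication of contingent claims under portfolio constraints. *Rev. Financ. Stud.* **11** (1998) 59–79.

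[7] M. Hutzenthaler, A. Jentzen and P.E. Kloeden, Strong and weak divergence in finite time of Euler's method for stochastic differential equations with non-globally Lipschitz continuous coefficients. *Proc. R. Soc. A* **467** (2011) 1563–1576.

[8] E.R. Jakobsen, A. Picarelli and C. Reisinger, Improved order 1/4 convergence for piecewise constant policy approximation of stochastic control problems. *Electron. Commun. Probab.* **24** (2019).

[9] R. Korn, Optimal impulse control when control actions have random consequences. *Math. Oper. Res.* **22** (1997) 639–667.

[10] D.M. Kreps and W. Schachermayer, Convergence of optimal expected utility for a sequence of discrete-time markets. *Math. Finance* **30** (2020) 1205–1228.

[11] N.V. Krylov, Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies. *Electron. J. Probab.* **4** (1999) 1–19.

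[12] T.G. Kurtz, É. Pardoux and P. Protter, Stratonovich stochastic differential equations driven by general semimartingales. *Ann. Inst. H. Poincaré Probab. Statist.* **31** (1995) 351–377.

[13] H.J. Kushner and P. Dupuis, Numerical Methods for Stochastic Control Problems in Continuous Time. 2nd edn. Springer, New York (2001).

[14] P. Protter, Stochastic Integration and Differential Equations. 2nd edn. Springer, Berlin (2004).

[15] C. Reisinger, W. Stockinger and Y. Zhang, Optimal regularity of open-loop mean field controls and their piecewise constant approximation. Preprint arXiv:2009.08175 (2020).

[16] E.M. Stein and G. Weiss, Introduction to Fourier Analysis on Euclidean Spaces. Princeton University Press, Princeton (1971).

[17] G. Thompson, Killing tensors in spaces of constant curvature. *J. Math. Phys.* **27** (1986) 2693–2699.
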